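\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\SS{\mathbb S}
\def\PP{\mathbb P}
\def\mL{\mathcal L^2}
\def\mH{\mathcal H}
\def\mR{\mathcal R}
\def\mG{\mathcal G}
\def\mZ{\mathcal Z}
\def\mD{\mathcal D}

\title{Two-Sided Geometric Error Estimates for Shallow ReLU$^k$ Networks\\
with Arbitrary Hidden Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case Sobolev approximation error of a shallow ReLU$^k$ network with an arbitrary set of $n$ prescribed hidden parameters on a bounded convex domain $\Omega\subset\RR^d$, $d\geq2$, up to a logarithm that cannot be removed.

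Let $h_\Omega$ be the width of the widest slab whose two sides in $\Omega$ are separated by none of the $n$ hyperplanes. For integers $0\leq s\leq k$ and $s<r\leq\frac{d+2k+1}{2}$, the network space $L^k$ satisfies
\begin{equation*}
\Big(\frac{h_\Omega}{\log(n+1)}\Big)^{r-s}\lesssim
\sup_{\|f\|_{\mH^r(\Omega)}\leq1}\ \inf_{f_n\in L^k}\|f-f_n\|_{\mH^s(\Omega)}\lesssim h_\Omega^{r-s}.
\end{equation*}
Both estimates hold on $\Omega$ itself, without a cutoff, a separation condition, or a bound on the coefficients, and both are attained. In particular, a configuration of optimal order can have holes of size $n^{-1/d}\log n$, but no larger.

For interior holes in a general domain, $\log(n+1)$ can be replaced by the logarithm of a local neuron count. We also show that independent random parameters lose the factor $(\log n)^{(r-s)/d}$ under every sampling distribution. The lower bounds rest on an interpolation theorem for Radon transforms of compactly supported functions.
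\end{abstract}

\section{Introduction}\label{sec:intro}

A basic task of approximation theory is to read off the accuracy of a method from the geometric data that define it. For splines the relevant quantity is the longest knot interval. For recovery from scattered values it is the radius of the largest ball without a sample \cite{NWW,KS}. We seek the corresponding quantity for shallow networks.

Let $\sigma_k(t)=t^k$ for $t>0$ and $\sigma_k(t)=0$ otherwise, and write $\widetilde x=(x,1)$. Given a configuration $\Theta=\{\theta_j\}_{j=1}^n\subset\SS^d$, with $\theta_j=(w_j,b_j)$, put
\begin{equation}\label{eq:space}
L^k(\Theta):=\operatorname{span}\{\sigma_k(\theta_j\cdot\widetilde x):1\leq j\leq n\}+\PP_k .
\end{equation}
The space $\PP_k$ of polynomials of degree at most $k$ costs a bounded number of additional neurons. Including it makes $L^k(\Theta)$ depend only on the sets $\{\theta_j\cdot\widetilde x=0\}$, which we call the hyperplanes of $\Theta$. On a bounded Lipschitz domain $\Omega$ we study
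\begin{equation}\label{eq:error}
E_{r,s}(\Theta):=\sup_{\|f\|_{\mH^r(\Omega)}\leq1}\ \inf_{f_n\in L^k(\Theta)}\|f-f_n\|_{\mH^s(\Omega)} .
\end{equation}

If $\Theta$ has fill distance $h$ in $\SS^d$, then $E_{r,s}\lesssim h^{r-s}$ for $r\leq\frac{d+2k+1}{2}$ \cite{LMXint}. Y.~Liu, Mao and Xu \cite{LMX} ask how the distribution of the hidden parameters determines the achievable accuracy on a bounded domain. They prove an upper bound through the fill distance on an interior subdomain and a lower bound through the separation distance on a larger domain. Their orders agree for antipodally quasi-uniform configurations. Three questions remain.
\begin{enumerate}
\item Is a small fill distance necessary, or can the remaining neurons make up for a hole?
\item Which quantity controls the error from both sides on one domain, including its boundary?
\item Can some sampling distribution make random parameters as accurate as well-placed ones?
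\end{enumerate}

The bump-function argument that settles such questions for splines is unavailable. Neurons with directions in any open set already span a dense subspace of $\mL(\Omega)$ \cite{LP}. Hence no nonzero function is orthogonal to all neurons outside a small hole. A lower bound must use the number of neurons, although they may be arbitrarily close together and have arbitrarily large coefficients. For the upper bound, the difficulty is that the spherical distance overstates the difference between hyperplanes that cut small caps from $\Omega$.

The main contributions are as follows.
\begin{enumerate}
\item \textbf{Two-sided estimates for every configuration.} On a convex domain, the slab width $h_\Omega$ of Definition~\ref{def:geometry} satisfies
\begin{equation}
\big(h_\Omega/\log(n+1)\big)^{r-s}\lesssim E_{r,s}(\Theta)\lesssim h_\Omega^{r-s}.
\end{equation}
No smoothness or curvature of the boundary is assumed.

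\item \textbf{Local lower bounds.} On any bounded Lipschitz domain, let $h$ be the fill distance among the hyperplanes meeting an interior compact set. If every parameter ball of radius $h$ contains at most $N_h$ neurons, then
\begin{equation}
E_{r,s}(\Theta)\gtrsim\big(h/\log(1+N_h)\big)^{r-s}.
\end{equation}
For well-separated parameters, quasi-uniformity is therefore necessary for the optimal order.

\item \textbf{Sharpness of the logarithm.} Neurons crowded around a hole do reduce its effect by a logarithm. The smallest error possible with $n$ neurons and $h_\Omega\geq\eta$ has the exact order
\begin{equation}
\big(n^{-\frac1d}+\eta/\log n\big)^{r-s}.
\end{equation}

\item \textbf{Random parameters.} For independent samples from any distribution, with high probability,
\begin{equation}
E_{r,s}(\Theta)\gtrsim(\log n/n)^{\frac{r-s}{d}} .
\end{equation}
The uniform distribution attains this order.
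\end{enumerate}

Section~\ref{sec:related} discusses earlier work, and Sections~\ref{sec:prelim} and~\ref{sec:main} contain the preliminaries and statements. Section~\ref{sec:interp} proves the interpolation theorem behind all the lower bounds. The other proofs are in Section~\ref{sec:proofs}.

\section{Related work}\label{sec:related}

\subsection{Approximation with prescribed parameters}

Petrushev \cite{Pet} obtained the order $n^{-r/d}$ on the ball for products of direction and bias grids. X.~Liu, Mao and Xu \cite{LMXint} proved the bound $h^{r-s}$ for parameters covering $\SS^d$. In \cite[Theorem~4.2]{LMX} it is adapted to parameters covering an active set, with the error measured on an interior subdomain. On convex domains our upper bound has a weaker hypothesis than \cite{LMXint}, and the gain can be a power of $h$; see Remark~\ref{rem:boundary}.

For a fixed target smoother than $\frac{d+2k+1}{2}$, the lower bound $n^{-1/2}\underline h^{k+1/2}$ in terms of the antipodal separation $\underline h$ is proved on the sphere in \cite{MX} and on domains in \cite[Theorem~4.4]{LMX}. Related Gram matrix estimates appear in \cite{LMXcond}. This lower bound is always $O(n^{-(d+2k+1)/(2d)})$, so it does not detect holes. Our estimates concern the worst case over a Sobolev ball and do not imply those fixed-target statements.

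\subsection{Scattered data and random features}

For $\mL$ recovery of $\mH^r$ functions from point values on a convex domain, with $r>d/2$, the optimal error is equivalent to the $r$th power of the covering radius. Uniform random points therefore lose a logarithm; see Krieg and Sonnleitner \cite{KS} and the references there. This is the model for our results, but Theorem~\ref{thm:sharp} shows that the exact equivalence fails for networks. Upper bounds for random features are given in \cite{Bach,HT}, and the bound of \cite{LMXint} yields $(\log n/n)^{(r-s)/d}$ for uniform samples. We prove the matching lower bound.

\subsection{Radon transforms and spectral gaps}

The connection between shallow networks and the Radon transform is used in \cite{Ongie,MSX,HT}. Compact support confines the spectrum of a Radon transform essentially to a cone, so that derivatives in the bias control derivatives in the direction. This is classical in tomography \cite[Chapters~II and~III]{Nat}. Testing with Gaussian wave packets is also a standard way to exhibit instability for incomplete data; see \cite{KRS}.

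We borrow three further ideas. Multiplication by a rapidly oscillating periodic function, which reconciles a condition on the support with a condition on the spectrum, is familiar from work on spectral gaps; compare \cite{Kar,NO}. The cells in our upper bound are modelled on cap coverings of convex bodies \cite{BL}. They are selected as for a slowly varying metric \cite[Section~1.4]{Hor}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\geq2$, the numbers $0\leq s\leq k$ are integers, $r>s$, and
\begin{equation*}
\beta:=\frac{d+2k+1}{2},\qquad\gamma:=\beta-s>\frac d2 .
\end{equation*}
The set $\Omega$ is a bounded connected Lipschitz domain, and $\mH^r(\Omega)$ consists of restrictions of functions in $\mH^r(\RR^d)$. The error is measured in the usual weak-derivative norm of $\mH^s(\Omega)$. We allow complex-valued functions, which does not change \eqref{eq:error}.

We write $B_R$ for the closed ball of radius $R$ about the origin, $\langle z\rangle=1+|z|$, and $\widehat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$. A dyadic number is an integer power of $2$. The constants in $\lesssim$, $\gtrsim$ and $\eqsim$ may depend on $d,k,r,s,\Omega$ and the set $U$ below, but never on $\Theta$.

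\subsection{Parameter geometry}

Let $\rho$ be the geodesic distance on $\SS^d$ and $\rho_\pm(\theta,\theta')=\min\{\rho(\theta,\theta'),\rho(-\theta,\theta')\}$. For a nonempty compact set $U\subset\RR^d$, let $\mathcal A_U$ be the set of parameters whose hyperplanes meet $U$.

\begin{definition}[Slab width, fill distance and local count]\label{def:geometry}
A parameter $\theta$ separates two sets if $\theta\cdot\widetilde x$ is nonnegative on one and nonpositive on the other. The slab width $h_\Omega=h_\Omega(\Theta)$ is the supremum of $a_2-a_1$ over all $\omega\in\SS^{d-1}$ and $a_1<a_2$ for which the caps
\begin{equation*}
\{x\in\Omega:\omega\cdot x<a_1\},\qquad\{x\in\Omega:\omega\cdot x>a_2\}
\end{equation*}
are nonempty and are separated by no $\theta_j$. We also put
\begin{equation*}
h=h(U):=\max_{\theta\in\mathcal A_U}\min_j\rho_\pm(\theta,\theta_j),\quad
\underline h:=\min_{i\neq j}\rho_\pm(\theta_i,\theta_j),\quad
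N_h:=\max_{\theta\in\SS^d}\#\{j:\rho_\pm(\theta,\theta_j)\leq h\}.
\end{equation*}
\end{definition}

We have $h_\Omega>0$, since some direction is normal to no hyperplane of $\Theta$. Packing gives $N_h\lesssim(1+h/\underline h)^d$. Moreover,
\begin{equation}\label{eq:compare}
h_\Omega\lesssim h(\overline\Omega).
\end{equation}
Indeed, let $\theta$ describe the middle hyperplane of a slab. Then $|\theta\cdot\widetilde x|\gtrsim a_2-a_1$ on both caps, while $|(\theta\mp\theta_j)\cdot\widetilde x|\lesssim h(\overline\Omega)$ on $\Omega$ for some $j$ and some sign.

\subsection{The Radon transform}

Write $x=(y,t)\in\RR^{d-1}\times\RR$ and $\widetilde y=(y,1)$. Every nonvertical hyperplane has the form
\begin{equation*}
H_z=\{\ell_z=0\},\qquad\ell_z(x):=t-z\cdot\widetilde y,\qquad z=(z',z_d)\in\RR^d .
\end{equation*}
Define
\begin{equation*}
K_R:=\{|y|\leq R,\ |t|\leq R\},\qquad\mZ_R:=\{z:H_z\cap K_R\neq\varnothing\},\qquad
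\mR G(z):=\int_{\RR^{d-1}}G(y,z\cdot\widetilde y)\,dy .
\end{equation*}
The Fourier transform of $\mR G(z',\cdot)$ at $\tau$ equals $\widehat G(-\tau z',\tau)$.

Let $\mG$ be the space of functions $G$ such that $\partial_t^jG$ is continuous and bounded for $0\leq j\leq k+1$, with norm $\|G\|_\mG=\max_j\|\partial_t^jG\|_\infty$. If $G\in\mG$ has compact support, then $\partial_t^{k+1}G$ annihilates $\PP_k$ and every neuron independent of $t$, and
\begin{equation}\label{eq:pairing}
\int\partial_t^{k+1}G\cdot\sigma_k(\ell_z)\,dx=(-1)^{k+1}k!\,\mR G(z).
\end{equation}

\begin{lemma}\label{lem:weights}
Let $m\in\mathbb N$, and let $\alpha,\mu$ be multi-indices with $|\mu|\leq m$. There is a differential operator $P$ with polynomial coefficients such that $z^\mu\partial_z^\alpha\mR(\partial_t^mF)=\mR(PF)$ for every Schwartz function $F$.
\end{lemma}

\begin{proof}
Differentiation gives $\partial_{z_i}\mR F=\mR(\widetilde y_i\partial_tF)$. Integration by parts in $y$ gives
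\begin{equation*}
z_i\mR(\partial_tF)=-\mR(\partial_{y_i}F)\quad(i<d),\qquad
z_d\mR(\partial_tF)=\mR\big(t\partial_tF+\operatorname{div}_y(yF)\big).
\end{equation*}
Since $t\partial_t^jF=\partial_t^{j-1}(t\partial_tF-(j-1)F)$, each multiplication by a coordinate uses up one factor $\partial_t$.
\end{proof}

\begin{definition}[Gapped sets]\label{def:gap}
Let $N\geq2$. A set $Z\subset\RR^d$ is $N$-gapped if, for every dyadic $L\geq N$ and every $y\in L^{-1}\ZZ^{d-1}$ with $|y|\leq2$, the numbers $Lz\cdot\widetilde y$, $z\in Z\cap B_L$, avoid an open arc of length $L^{-2d}$ in $\RR/\ZZ$.
\end{definition}

Thus the hyperplanes with $z\in Z\cap B_L$ miss a periodic family of short segments on each vertical line of a grid. The pigeonhole principle gives
\begin{equation}\label{eq:pigeon}
\#(Z\cap B_L)\leq L^{2d}\ \text{ for all }L\geq N\quad\Longrightarrow\quad Z\text{ is $N$-gapped}.
\end{equation}

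\subsection{Duality and scattered zeros}

An \emph{annihilator} is a distribution $g=\sum_{|\alpha|\leq s}(-\partial)^\alpha g_\alpha$, where the $g_\alpha\in\mL(\Omega)$ are extended by zero, such that $\sum_\alpha\|g_\alpha\|_{\mL}^2\leq1$ and
\begin{equation*}
\langle g,f_n\rangle:=\sum_{|\alpha|\leq s}\int_\Omega g_\alpha\,\partial^\alpha f_n\,dx=0,\qquad f_n\in L^k(\Theta).
\end{equation*}
Taking the conjugate derivatives of the normalized projection error shows that the distance from $f$ to $L^k(\Theta)$ equals $\langle g,f\rangle$ for some annihilator. Every annihilator satisfies $\|g\|_{\mH^{-s}(\RR^d)}\lesssim1$. Hence H\"older's inequality on the Fourier side gives, for $r\leq\beta$,
\begin{equation}\label{eq:duality}
\|g\|_{\mH^{-\beta}(\RR^d)}\lesssim\varepsilon^\gamma\ \text{ for all annihilators }g
\quad\Longrightarrow\quad E_{r,s}(\Theta)\lesssim\varepsilon^{r-s}.
\end{equation}

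With an annihilator we associate the continuous function
\begin{equation}\label{eq:u}
u(z):=\langle g,\sigma_k(\ell_z)\rangle
=\sum_{|\alpha|\leq s}\frac{k!}{(k-|\alpha|)!}(-z',1)^\alpha\int_\Omega g_\alpha\,\sigma_{k-|\alpha|}(\ell_z)\,dx .
\end{equation}
It vanishes when $H_z$ misses $\Omega$ or is a hyperplane of $\Theta$. Differentiating $k+1$ times in $z_d$ shows that its Fourier transform in $z_d$ has modulus $k!|\tau|^{-k-1}|\widehat g(-\tau z',\tau)|$. The substitution $\xi=(-\tau z',\tau)$ has Jacobian $|\tau|^{d-1}$, so
\begin{equation}\label{eq:plancherel}
\int_{A\times\RR}|u|^2dz=\frac{(k!)^2}{2\pi}\int_{-\xi'/\xi_d\in A}|\widehat g(\xi)|^2|\xi_d|^{-2\beta}d\xi
\end{equation}
for every measurable $A\subset\RR^{d-1}$.

Put $\mD u=|\partial_{z_d}^\gamma u|$ if $\gamma$ is an integer. If $\gamma=j+\frac12$, put
\begin{equation*}
\mD u(z)^2:=\int_\RR|\partial_{z_d}^ju(z+ae_d)-\partial_{z_d}^ju(z)|^2\,\frac{da}{a^2}.
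\end{equation*}
The integral of $(\mD u)^2$ over a vertical segment bounds the squared $\mH^\gamma$ seminorm of $u$ on that segment. Since $g$ annihilates $\PP_k$, we have $|\widehat g(\xi)|\lesssim|\xi|^{k+1}$ for $|\xi|\leq1$. The same substitution therefore gives
\begin{equation}\label{eq:vertical}
\int_{|z'|\leq R}(\mD u)^2dz\eqsim\int_{|\xi'|\leq R|\xi_d|}|\widehat g(\xi)|^2|\xi_d|^{-2s}d\xi\lesssim_R1 .
\end{equation}

The next estimate is standard \cite{NWW}. Fractional seminorms are understood in the Slobodeckij sense, so their squares can be summed over disjoint cubes.

\begin{lemma}\label{lem:zeros}
There is $c_0>0$ with the following property. If $I$ is a cube of side $l$ and every point of $I$ is within distance $c_0l$ of a zero of a continuous function $u$, then $\|u\|_{\mL(I)}\lesssim l^\gamma|u|_{\mH^\gamma(I)}$.
\end{lemma}

\begin{proof}
Scale to $l=1$. By the Bramble--Hilbert lemma \cite{DS} and Sobolev embedding, there is a polynomial $p$ of degree less than $\gamma$ with $\sup_I|u-p|\lesssim|u|_{\mH^\gamma(I)}$. For small $c_0$, Markov's inequality bounds $\sup_I|p|$ by twice the supremum of $|p|$ over the zeros of $u$ in $I$.
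\end{proof}

\section{Main results}\label{sec:main}

We start with the interpolation theorem. Fix the integers
\begin{equation*}
p_0=d+k+2,\qquad p_1=5d(p_0+1),\qquad q=p_1+d+1,\qquad m=2p_1+q+2d+k+1,
\end{equation*}
and for $v\in\mathcal C^q(\RR^d)$ let $\|v\|_*:=\max_{|\alpha|\leq q}\sup_z\langle z\rangle^m|\partial^\alpha v(z)|$. These exponents are not optimized.

\begin{theorem}[Interpolation on gapped sets]\label{thm:interp}
Let $Z\subset\RR^d$ be $N$-gapped, and let $v$ be supported in $\mZ_1$ with $\|v\|_*<\infty$. There is $G\in\mG$, supported in $K_2$, such that
\begin{equation*}
\mR G=v\ \text{ on }Z,\qquad\|G\|_\mG\lesssim N^{p_1}\|v\|_* .
\end{equation*}
\end{theorem}

The points of $Z$ need not be separated, and $Z$ may be infinite. Our principal result is the following.

\begin{theorem}[Two-sided approximation estimates]\label{thm:main}
Let $\Omega$ be convex and $s<r\leq\beta$. For every $n\geq1$ and every $\Theta=\{\theta_j\}_{j=1}^n\subset\SS^d$,
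\begin{equation}\label{eq:main}
\Big(\frac{h_\Omega}{\log(n+1)}\Big)^{r-s}\lesssim E_{r,s}(\Theta)\lesssim h_\Omega^{r-s}.
\end{equation}
The lower bound holds for all $r>s$.
\end{theorem}

Thus $h_\Omega$ alone determines the exponent of convergence of any sequence of configurations. For a nonconvex domain, the upper bound holds with the slab width of the convex hull, by restriction.

\begin{remark}[The boundary]\label{rem:boundary}
By \eqref{eq:compare}, covering $\mathcal A_{\overline\Omega}$ is sufficient for approximation on all of a convex domain. It is not necessary. Let $\Omega$ be the unit ball. From a very fine net, delete the hyperplanes whose normal is within angle $\varepsilon$ of $\pm e_d$ and whose distance from the origin exceeds $1-\varepsilon$. Then $h(\overline\Omega)\gtrsim\varepsilon$. A deleted section has radius $O(\varepsilon^{1/2})$, so tilting it by $3\varepsilon$ about its center moves it by $O(\varepsilon^{3/2})$. Hence $h_\Omega\lesssim\varepsilon^{3/2}$.
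\end{remark}

For interior holes, convexity is not needed and only a local count enters.

\begin{theorem}[Local lower bounds]\label{thm:local}
Let $U\subset\Omega$ be compact, $h=h(U)$ and $r>s$. For every configuration,
\begin{equation}\label{eq:local}
E_{r,s}(\Theta)\gtrsim\Big(\frac{h}{\log(1+N_h)}\Big)^{r-s}\gtrsim\Big(\frac{h}{\log(2+h/\underline h)}\Big)^{r-s},
\end{equation}
where the last expression is zero if $\underline h=0$.
\end{theorem}

\begin{remark}[Necessity of quasi-uniformity]
Suppose that $\underline h\gtrsim n^{-1/d}$ and $E_{r,s}\lesssim n^{-(r-s)/d}$. Then \eqref{eq:local} gives $hn^{1/d}\lesssim\log(2+hn^{1/d})$, and so $h\lesssim n^{-1/d}$. Among well-separated configurations, the antipodal quasi-uniformity used in \cite{LMX} is therefore forced by the optimal order.
\end{remark}

The logarithms in \eqref{eq:main} and \eqref{eq:local} cannot be improved.

\begin{theorem}[Compensation of holes]\label{thm:sharp}
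Let $U\subset\Omega$ be compact. There are $\varepsilon_0,M_0,C_1>0$ such that, for all $0<\varepsilon\leq\varepsilon_0$ and $M\geq M_0$, some configuration satisfies
\begin{equation*}
h\eqsim h_\Omega\eqsim\varepsilon,\qquad\underline h\geq\varepsilon e^{-C_1M},\qquad
n\lesssim(M/\varepsilon)^d\big(1+\varepsilon e^{C_1M}\big),
\end{equation*}
and $E_{r,s}(\Theta)\eqsim(\varepsilon/M)^{r-s}$ for $s<r\leq\beta$.
\end{theorem}

\begin{corollary}[The exact cost of a hole]\label{cor:hole}
Let $\Omega$ be convex and $s<r\leq\beta$. There is $\eta_0>0$ such that, for $n\geq2$ and $0<\eta\leq\eta_0$,
\begin{equation*}
\inf\{E_{r,s}(\Theta):\#\Theta\leq n,\ h_\Omega(\Theta)\geq\eta\}\eqsim\Big(n^{-\frac1d}+\frac{\eta}{\log n}\Big)^{r-s}.
\end{equation*}
\end{corollary}

\begin{remark}[Sharpness of the upper bound]
From an arbitrarily fine net, delete the hyperplanes meeting a ball of radius $\varepsilon$ about a fixed point of $\Omega$. Then $h_\Omega\lesssim\varepsilon$ by \eqref{eq:compare}. Every network is a polynomial on this ball, so a scaled bump function gives $E_{r,s}\gtrsim\varepsilon^{r-s}$. Both ends of \eqref{eq:main} therefore occur. We do not determine where each individual configuration lies between them.
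\end{remark}

Finally, we consider random parameters. For uniform samples, $N_h$ has order $\log n$, so Theorem~\ref{thm:local} would lose a power of $\log\log n$. We remove this loss by using gaps that are present with positive probability, in place of those supplied by \eqref{eq:pigeon}.

\begin{theorem}[Random hidden parameters]\label{thm:random}
Let $n\ge2$, and let $\theta_1,\dots,\theta_n$ be independent samples from any Borel probability measure on $\SS^d$, which may depend on $n$. For $r>s$, with probability at least $1-n^{-1/2}\log^2n$,
\begin{equation*}
E_{r,s}(\Theta)\gtrsim\Big(\frac{\log n}{n}\Big)^{\frac{r-s}{d}},
\end{equation*}
with a constant independent of the measure. For the uniform measure and $r\leq\beta$, the reverse inequality holds with probability at least $1-n^{-1}$.
\end{theorem}

\section{Interpolation by Radon transforms of compactly supported functions}\label{sec:interp}

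To prove Theorem~\ref{thm:interp}, we multiply the data by oscillating functions equal to one on $Z$. This moves their spectrum into a cone where $\mR$ can be inverted with a small smooth remainder. Repeating the step removes the remainder. Constants in the first two subsections depend only on $d$ and $k$.

\subsection{One correction step}

\begin{lemma}\label{lem:step}
Let $Z\subset\RR^d$ and $M\geq16$. Suppose that for every dyadic $\lambda\geq1$ there is a series $W_\lambda(a)=\sum_\tau c_{\lambda,\tau}e^{i\tau a}$ with real frequencies $|\tau|\geq M\lambda$ such that
\begin{equation}\label{eq:multiplier}
\sum_\tau|c_{\lambda,\tau}||\tau|^{p_0}\leq(M\lambda)^{p_1},\qquad W_\lambda(z_d)=1\quad\text{for }z\in Z\cap B_2 .
\end{equation}
Let $v\in\mathcal C^q$ be supported in $B_1$. Then there are $G\in\mG$ supported in $K_8$ and $e$ supported in $\mZ_8$ such that
\begin{equation*}
v=\mR G+e\ \text{ on }Z,\qquad\|G\|_\mG\lesssim M^{p_1}\|v\|_{\mathcal C^q},\qquad\|e\|_*\lesssim M^{-2q-d-1}\|v\|_{\mathcal C^q}.
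\end{equation*}
\end{lemma}

\begin{proof}
Normalize $\|v\|_{\mathcal C^q}=1$. Write $v=\sum_\lambda v_\lambda$, where $\widehat v_1$ is the restriction of $\widehat v$ to $B_1$ and $\widehat v_\lambda$, $\lambda\geq2$, is its restriction to $B_\lambda\setminus B_{\lambda/2}$. Then $\|\widehat v_\lambda\|_{\mathcal L^1}\lesssim\lambda^{d-q}$. The function
\begin{equation*}
V(z):=\sum_\lambda v_\lambda(z)W_\lambda(z_d)
\end{equation*}
equals $v$ on $Z\cap B_2$, and \eqref{eq:multiplier} gives
\begin{equation}\label{eq:V}
\operatorname{supp}\widehat V\subset\Gamma:=\Big\{|\xi_d|\geq\frac M2,\ |\xi'|\leq\frac{|\xi_d|}2\Big\},\qquad
\int\langle\xi\rangle^{p_0}|\widehat V|\,d\xi\lesssim\sum_\lambda(M\lambda)^{p_1}\lambda^{d-q}\lesssim M^{p_1}.
\end{equation}
Fix a smooth $\psi$ supported in $B_2$ and equal to one on $B_1$, and let $V_0=\psi V$. Then $V_0=v$ on all of $Z$, and $|\widehat{V_0}(\xi)|\lesssim M^{p_1}\langle\xi\rangle^{-p_0}$.

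Choose smooth functions $\phi_1,\phi_2,\phi_3$ as follows. The function $\phi_1(y)$ is one for $|y|\leq1$ and zero for $|y|\geq2$. The function $\phi_2(\tau)$ is zero for $|\tau|\leq1$ and one for $|\tau|\geq2$. The function $\phi_3(t)$ is one for $|t|\leq6$ and zero for $|t|\geq7$. Define
\begin{equation*}
F(y,t):=\frac{\phi_1(y)}{(2\pi)^d}\int_\RR\phi_2(\tau)\frac{|\tau|^{d-1}}{(i\tau)^m}\widehat{V_0}(\tau\widetilde y)e^{i\tau t}d\tau,\qquad
G:=\partial_t^m(\phi_3F).
\end{equation*}
Since $p_0=d+k+2$, the integral converges absolutely after up to $m+k+1$ differentiations in $t$. Thus $\|G\|_\mG\lesssim M^{p_1}$, and $G$ is supported in $K_8$.

Set $e=V_0-\mR G$, which is supported in $\mZ_8$. The substitution $\xi=\tau\widetilde y$ shows that $\mR(\partial_t^mF)$ has Fourier transform $A\widehat{V_0}$, where $A(\xi)=\phi_1(\xi'/\xi_d)\phi_2(\xi_d)$. Therefore
\begin{equation}\label{eq:remainder}
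e=\mathcal F^{-1}\big[(1-A)\widehat{V_0}\big]+\mR\big(\partial_t^m[(1-\phi_3)F]\big).
\end{equation}
We claim that every Schwartz seminorm of the two bracketed functions is $O(M^{-p})$ for every $p$. Together with Lemma~\ref{lem:weights}, this proves the bound on $\|e\|_*$.

If $\xi\in\operatorname{supp}(1-A)$, then $|\xi'|\geq|\xi_d|$ or $|\xi|\leq3$. Hence $|\xi-\eta|\gtrsim|\xi|+M$ for all $\eta\in\Gamma$. Now $\widehat{V_0}=(2\pi)^{-d}\widehat\psi*\widehat V$, the function $\widehat\psi$ is Schwartz, and all derivatives of $A$ are bounded. So \eqref{eq:V} proves the claim for the first bracket.

For the second, let $\mathcal K$ be the inverse Fourier transform of the symbol $\phi_2(\tau)|\tau|^{d-1}(i\tau)^{-m}$. Outside $(-1,1)$, it is smooth and decays rapidly together with all its derivatives. If $|z|\leq2$, $|y|\leq2$ and $|t|\geq6$, then $|t-z\cdot\widetilde y|\geq1$. Consequently,
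\begin{equation*}
(1-\phi_3(t))F(y,t)=(2\pi)^{1-d}\int V(z)\,\Big\{\psi(z)\phi_1(y)(1-\phi_3(t))\mathcal K(t-z\cdot\widetilde y)\Big\}\,dz,
\end{equation*}
where the expression in braces is a fixed Schwartz function of $(z,y,t)$. Apply Parseval's identity in $z$. As $\widehat V$ vanishes for $|\xi|<M/2$, the claim follows from \eqref{eq:V}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:interp}}

\begin{proof}
Let $1\leq R<R+\varepsilon\leq2$, and let $v$ be supported in $\mZ_R$. We first construct $G$ supported in $K_{R+\varepsilon}$ and $e$ supported in $\mZ_{R+\varepsilon}$ with
\begin{equation}\label{eq:iteration}
v=\mR G+e\ \text{ on }Z,\qquad\|G\|_\mG\lesssim N^{p_1}\varepsilon^{-m}\|v\|_*,\qquad\|e\|_*\leq\varepsilon\|v\|_* .
\end{equation}
Assume $\|v\|_*=1$. A smooth lattice partition of unity at scale comparable to $\varepsilon$ gives $v=\sum_\nu v_\nu$, with $v_\nu$ supported within distance $\varepsilon/400$ of a point $z_\nu\in\mZ_R$. These points satisfy
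\begin{equation}\label{eq:sum}
\sum_\nu\langle z_\nu\rangle^{-d-1}\lesssim\varepsilon^{-d}.
\end{equation}
Put $P_\nu=\langle z_\nu\rangle/\varepsilon$, and let $L_\nu$ be dyadic with $C_*NP_\nu^2\leq L_\nu<2C_*NP_\nu^2$. The large constant $C_*$ will be fixed below.

The hyperplane $H_{z_\nu}$ meets $K_R$. Rounding an intersection point to the grid gives $y_\nu\in L_\nu^{-1}\ZZ^{d-1}$ with $(y_\nu,z_\nu\cdot\widetilde y_\nu)\in K_{R+\varepsilon/4}$. Introduce coordinates $(Y,T)$ by
\begin{equation*}
y=y_\nu+\frac{Y}{64P_\nu},\qquad t=z_\nu\cdot\widetilde y+\frac{\varepsilon T}{64}.
\end{equation*}
If $(Y,T)\in K_8$, then $(y,t)\in K_{R+\varepsilon}$. The hyperplane $H_z$ becomes $\{T=\zeta\cdot\widetilde Y\}$, where
\begin{equation*}
\zeta'=\frac{z'-z_\nu'}{\langle z_\nu\rangle},\qquad\zeta_d=\frac{64}{\varepsilon}(z-z_\nu)\cdot\widetilde y_\nu .
\end{equation*}
We have $\langle z\rangle\lesssim\langle z_\nu\rangle\langle\zeta\rangle$, so $|\zeta|\leq2$ implies $|z|\leq L_\nu$. As a function of $\zeta$, the piece $v_\nu$ is supported in $B_1$ and has $\mathcal C^q$ norm $\lesssim P_\nu^q\langle z_\nu\rangle^{-m}$.

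Next we build the multipliers. Let $M_\nu=\pi\varepsilon L_\nu/32$. Then $M_\nu\gtrsim C_*P_\nu$, and $M_\nu\leq L_\nu\leq M_\nu^2$ for large $C_*$. Given a dyadic $\lambda\geq1$, take the arc of Definition~\ref{def:gap} for $L=\lambda L_\nu$ and $y=y_\nu$. Let $B$ be a translated and rescaled smooth bump on $\RR/\ZZ$, supported in this arc and having mean one. Its Fourier coefficients satisfy $\sum_j|\widehat B(j)||j|^{p_0}\lesssim L^{2d(p_0+1)}$. Set
\begin{equation*}
W_\lambda(\zeta_d):=1-B(Lz\cdot\widetilde y_\nu)=1-B\big(Lz_\nu\cdot\widetilde y_\nu+L\varepsilon\zeta_d/64\big).
\end{equation*}
This equals one at the points of $Z$ with $|\zeta|\leq2$. Its constant term vanishes, so its frequencies are nonzero multiples of $M_\nu\lambda$. The sum in \eqref{eq:multiplier} is $\lesssim(M_\nu\lambda)^{p_0+4d(p_0+1)}$, which is at most $(M_\nu\lambda)^{p_1}$ for large $C_*$.

Apply Lemma~\ref{lem:step} in the new coordinates and transform back. The integration in $\mR$ contributes a factor $(64P_\nu)^{d-1}$. Each derivative in $t$ or $z$ contributes $O(\varepsilon^{-1})=O(P_\nu)$. We obtain $v_\nu=\mR G_\nu+e_\nu$ on $Z$, with the required supports and
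\begin{align*}
\|G_\nu\|_\mG&\lesssim P_\nu^{d+k+q}M_\nu^{p_1}\langle z_\nu\rangle^{-m}
\lesssim(C_*N)^{p_1}\varepsilon^{d+1-m}\langle z_\nu\rangle^{-d-1},\\
\|e_\nu\|_*&\lesssim P_\nu^{2q}M_\nu^{-2q-d-1}\lesssim C_*^{-1}\varepsilon^{d+1}\langle z_\nu\rangle^{-d-1}.
\end{align*}
Summing with \eqref{eq:sum} and fixing $C_*$ sufficiently large proves \eqref{eq:iteration}.

Now start from $R=1$ and apply \eqref{eq:iteration} to the successive remainders, with $\varepsilon=2^{-i}$ at the $i$th step. All the functions $G$ are supported in $K_2$. After $i$ steps the remainder has norm at most $2^{-i(i+1)/2}\|v\|_*$. Since $\sum_i2^{im-i(i-1)/2}<\infty$, the functions $G$ are summable in $\mG$, and their sum has the stated properties.
\end{proof}

\subsection{Wave packets in a hole}

All our lower bounds follow from one affine-invariant statement.

\begin{proposition}\label{prop:hole}
Let $0<\varrho\leq1$ and $0<\delta\lesssim1$. Let $\Phi$ be an invertible affine map of $\RR^d$ with
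\begin{equation}\label{eq:Phi}
K_2\subset\Phi(\Omega),\qquad\|\nabla\Phi\|\lesssim\delta^{-1},\qquad|(\nabla\Phi)^{-1}e_d|\lesssim\delta .
\end{equation}
Let $Z$ be the set of $z$ for which $\Phi^{-1}(H_z)$ is a hyperplane of $\Theta$. If $Z$ is $N$-gapped and $Z\cap B_\varrho=\varnothing$, then
\begin{equation*}
E_{r,s}(\Theta)\gtrsim_\varrho(\delta/\log N)^{r-s},\qquad r>s .
\end{equation*}
\end{proposition}

\begin{proof}
We work in the image coordinates until the last paragraph. Fix a smooth $\chi$ supported in $K_1$ and equal to one on $B_{1/2}$. For $M\geq1$ put
\begin{equation*}
\varphi(x):=e^{iMt-M|x|^2},\qquad f_0:=\chi\varphi,\qquad G_0:=(iM)^{-m}\partial_t^mf_0 .
\end{equation*}
Direct differentiation gives
\begin{equation}\label{eq:packet}
\|f_0\|_{\mL}\eqsim M^{-\frac d4},\qquad\|\partial^\alpha f_0\|_{\mL}\lesssim_\alpha M^{|\alpha|}\|f_0\|_{\mL},\qquad
\|(iM)^{-j}\partial_t^jf_0-f_0\|_{\mL}\lesssim_jM^{-\frac12}\|f_0\|_{\mL}.
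\end{equation}

Let $\psi$ be smooth, supported in $B_\varrho$ and equal to one on $B_{\varrho/2}$. The function $v=(1-\psi)\mR G_0$ is supported in $\mZ_1$ and equals $\mR G_0$ on $Z$. We claim that
\begin{equation}\label{eq:tail}
\|v\|_*\lesssim_\varrho e^{-cM},\qquad c=c(\varrho)>0 .
\end{equation}
By Lemma~\ref{lem:weights}, it suffices to bound $\mR(Pf_0)(z)$ for $|z|\geq\varrho/2$ and finitely many operators $P$ with polynomial coefficients. Replacing $f_0$ by $\varphi$ makes a uniformly exponentially small error. Let $x_z$ be the point of $H_z$ nearest to the origin, and let $\xi_z$ be the component of $e_d$ parallel to $H_z$. The measure $dy$ is a constant multiple, at most one, of surface measure on $H_z$. Evaluating the Gaussian integral over $H_z$ gives
\begin{equation*}
|\mR(P\varphi)(z)|\lesssim M^C\langle x_z\rangle^Ce^{-M|x_z|^2-M|\xi_z|^2/4},\qquad
|x_z|^2+|\xi_z|^2=\frac{|z|^2}{1+|z'|^2}\geq\frac{\varrho^2}{5}.
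\end{equation*}
This proves \eqref{eq:tail}.

Theorem~\ref{thm:interp} provides $G_1$, supported in $K_2$, with $\mR G_1=v$ on $Z$ and $\|G_1\|_\mG\lesssim N^{p_1}e^{-cM}$. Let $G=G_0-G_1$ and $g_j=(iM)^{-j}\partial_t^jG$. Take $M=C_\varrho\log N$ with $C_\varrho$ sufficiently large. Then \eqref{eq:packet} gives
\begin{equation*}
\|g_j-f_0\|_{\mL}\leq\tfrac12\|f_0\|_{\mL},\qquad0\leq j\leq k+1 .
\end{equation*}
Since $\mR G=0$ on $Z$, identity \eqref{eq:pairing} shows that $g_{k+1}$ annihilates every transformed network $f_n$. The neurons are real, so $\overline{g_{k+1}}$ does too. Integrating by parts $s$ times yields
\begin{equation*}
\tfrac12\|f_0\|_{\mL}^2\leq\Big|\int(f_0-f_n)\overline{g_{k+1}}\Big|
=M^{-s}\Big|\int\partial_t^s(f_0-f_n)\overline{g_{k+1-s}}\Big|
\leq2M^{-s}\|\partial_t^s(f_0-f_n)\|_{\mL(K_2)}\|f_0\|_{\mL}.
\end{equation*}

Return to the original coordinates with $f=f_0\circ\Phi$. By \eqref{eq:Phi}, the distance from $f$ to $L^k(\Theta)$ in $\mH^s(\Omega)$ is $\gtrsim(M/\delta)^s\|f\|_{\mL}$. By \eqref{eq:Phi}, \eqref{eq:packet} and interpolation between integer orders, $\|f\|_{\mH^r(\Omega)}\lesssim(M/\delta)^r\|f\|_{\mL}$. Dividing these estimates completes the proof.
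\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Translate the convex domain so that $B_{r_0}\subset\Omega$ for some $r_0>0$. Put $\varrho=1/(20d)$. Both bounds use the following normalization.

\begin{lemma}\label{lem:normal}
There is $c_1\in(0,1]$ with the following property. Let $|z'|\leq\sqrt d$, and suppose that $\ell_z$ takes both values $\pm\delta$ on $\Omega$, where $\delta>0$. Then there is an invertible affine map $\Phi(y,t)=(Y,T)$ satisfying \eqref{eq:Phi}, with $Y$ depending only on $y$ and $T=\ell_z/(c_1\delta)$, such that on $\Phi(\Omega)$
\begin{equation}\label{eq:cone}
|Y|\leq8d(1+|T|),\qquad|\zeta\cdot\widetilde Y|\leq\tfrac{17}{20}\max\{1,|T|\}\quad\text{for }\zeta\in B_\varrho .
\end{equation}
The constants depend only on $d$, $r_0$ and $\operatorname{diam}\Omega$.
\end{lemma}

\begin{proof}
Suppose that $\ell_z(0)\geq0$; the other case is symmetric. Take $x_1\in\Omega$ with $\ell_z(x_1)=-\delta$. The homothety with center $x_1$ and ratio $\delta/(\delta+\ell_z(0))\gtrsim\delta$ maps $B_{r_0}$ to a ball in $\Omega$ centered at a point $(y_0,t_0)\in H_z$. Choose $c_1$ so that its radius is at least $4c_1\delta$.

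Let $\Sigma$ be the projection of $\Omega\cap H_z$ to the $y$ variables. By John's theorem, some affine map $Y_1$ satisfies $B_4\subset Y_1(\Sigma)\subset B_{5d}$. As $\Sigma$ contains a ball of radius $\gtrsim\delta$, we have $\|\nabla Y_1\|\lesssim\delta^{-1}$. In the coordinates $(Y_1,T)$, the domain contains $B_4\times\{0\}$ and $\{Y_1(y_0)\}\times[-4,4]$. With $Y=Y_1-\frac12Y_1(y_0)$, the midpoints between these two sets form $K_2$. This proves \eqref{eq:Phi}.

On the section $T=0$ we have $|Y|\leq8d$. The segment from a point $(Y,T)\in\Phi(\Omega)$ to the point $(0,\pm2)$ on the opposite side crosses this section at $2Y/(2+|T|)$. This gives the first inequality in \eqref{eq:cone}, and the second follows from it.
\end{proof}

\subsubsection{Lower bound}

\begin{proof}
Take two unseparated caps at distance $2\delta\geq h_\Omega/2$. Rotate so that their middle hyperplane is horizontal, and apply Lemma~\ref{lem:normal} to it. The caps lie in $\{T>1\}$ and $\{T<-1\}$. By \eqref{eq:cone}, every hyperplane $\{T=\zeta\cdot\widetilde Y\}$ with $\zeta\in B_\varrho$ separates them. Thus the set $Z$ of Proposition~\ref{prop:hole} misses $B_\varrho$. It has at most $n$ points, so it is $(n+1)$-gapped by \eqref{eq:pigeon}. The proposition gives the lower bound.
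\end{proof}

\subsubsection{Upper bound}

The next lemma localizes the control of all derivatives by vertical ones. Its error term involves only a total variation, which will allow us to sum over overlapping caps.

\begin{lemma}\label{lem:tangent}
Fix $R\geq1$ and a cube $Q\subset\RR^d$ centered at the origin. Let $u$ be a function on $\RR^d$ that on $Q$ is a sum of at most $R$ terms
\begin{equation*}
p(\zeta)\int\sigma_j(T-\zeta\cdot\widetilde Y)\,d\mu(Y,T),\qquad0\leq j\leq k .
\end{equation*}
Here $p$ is a polynomial of degree at most $k$ with coefficients bounded by $R$, and $\mu$ is a measure on $K_R$ of total variation at most $\Lambda$. Then
\begin{equation*}
\|u\|_{\mH^\gamma(\frac12Q)}^2\lesssim_{R,Q}\int_Q(\mD u)^2d\zeta+\Lambda^2 .
\end{equation*}
\end{lemma}

\begin{proof}
Let $\psi\in\mathcal C_c^\infty(Q)$ equal one on $\frac12Q$. Suppose that $|\xi'|>2R|\xi_d|$. For $|Y|\leq R$, the vector $e=(\xi',-Y\cdot\xi')/|\xi'|$ is bounded, and satisfies $e\cdot\widetilde Y=0$ and $e\cdot\xi\geq|\xi'|/2$. Integration by parts along $e$ in the $\zeta$ integral does not differentiate $\sigma_j$. It gives $|\widehat{\psi u}(\xi)|\lesssim_a\Lambda\langle\xi\rangle^{-a}$ for every $a$.

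For the other frequencies, $\langle\xi\rangle\lesssim\langle\xi_d\rangle$. Their contribution is at most a constant times
\begin{equation*}
\int\|(\psi u)(\zeta',\cdot)\|_{\mH^\gamma(\RR)}^2d\zeta'\lesssim\int_Q\big(|u|^2+(\mD u)^2\big)d\zeta .
\end{equation*}
Finally, $|u|\lesssim\Lambda$ on $Q$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Let $g$ be an annihilator and let $u$ be given by \eqref{eq:u}. Let $D(z):=\sup_\Omega\ell_z$ be the depth of the cap above $H_z$. We shall prove
\begin{equation}\label{eq:goal}
\int_{S}|u|^2dz\lesssim h_\Omega^{2\gamma},\qquad S:=\{|z'|_\infty\leq1,\ z_d\geq0,\ D(z)>0\}.
\end{equation}
The reflection $x\mapsto-x$ then covers $z_d\leq0$, and $u=0$ where $D\leq0$. By \eqref{eq:plancherel}, this bounds the part of $\|g\|_{\mH^{-\beta}}^2$ where $|\xi_d|=|\xi|_\infty$. Permuting the coordinates and using \eqref{eq:duality} gives the theorem.

\paragraph{A Hardy inequality.}
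Put $g^*=\sum_\alpha|g_\alpha|$ and
\begin{equation*}
u^*(z):=\int_\Omega g^*\,\sigma_{k-s}\big(\ell_z+3D(z)\big)\,dx .
\end{equation*}
On $S_R:=\{|z'|\leq R,\ 0<D(z)\leq R\}$, formula \eqref{eq:u} gives $|u|\lesssim_Ru^*$. We claim that
\begin{equation}\label{eq:hardy}
\int_{S_R}(u^*)^2D^{-2\gamma}dz\lesssim_R1 .
\end{equation}
Write $D(z)=\mathsf H(z')-z_d$ and
\begin{equation*}
v_{z'}(a):=\int_\Omega g^*\sigma_{k-s}\big(t-z'\cdot y-\mathsf H(z')+a\big)\,dx,
\end{equation*}
so that $u^*(z)=v_{z'}(4D(z))$. This function vanishes for $a\leq0$, and its derivative of order $k-s+1$ is $(k-s)!\,\mR g^*(z',\mathsf H(z')-a)$.

Hardy's inequality states that $\int_0^\infty|v|^2a^{-2\gamma}da\lesssim\|v\|_{\mH^\gamma(\RR)}^2$ for every $v\in\mH^\gamma(\RR)$ vanishing on the negative half-line. In this form it includes half-integer $\gamma$ \cite[Section~1.4.4]{Gri}. Apply it to $v_{z'}$ times a fixed cutoff, and note that $\gamma-(k-s+1)=\frac{d-1}2$. The left side of \eqref{eq:hardy} is then at most a constant times
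\begin{equation*}
\int_{|z'|\leq R}\int_\RR\big(1+|\tau|^{d-1}\big)|\widehat{g^*}(-\tau z',\tau)|^2d\tau\,dz'
\lesssim_R\|g^*\|_{\mathcal L^1}^2+\|g^*\|_{\mL}^2\lesssim1 .
\end{equation*}
This proves \eqref{eq:hardy}.

For any fixed $C_0$, estimate \eqref{eq:hardy} bounds the part of \eqref{eq:goal} where $D<C_0h_\Omega$. It remains to treat $S'=S\cap\{D\geq C_0h_\Omega\}$, with $C_0$ large.

\paragraph{A covering by cells.}
Let $z_0\in S'$. We have $\ell_{z_0}(0,-r_0)\leq-r_0$ and $D(z_0)\lesssim1$. Hence Lemma~\ref{lem:normal} applies to $z_0$ with $\delta$ a fixed small multiple of $D(z_0)$. Set $\kappa=c_1\delta$, and define an affine bijection $z\leftrightarrow\zeta$ by
\begin{equation*}
\ell_z=\kappa\,(T-\zeta\cdot\widetilde Y).
\end{equation*}
The map $\zeta\mapsto z$ sends $0$ to $z_0$. It sends vertical lines to vertical lines and multiplies their length by $\kappa$. By \eqref{eq:Phi}, $z'$ is an affine function of $\zeta'$ with bounded coefficients.

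Let $Q$ be the cube with sides parallel to the axes inscribed in $B_\varrho$. Denote by $\mathcal Q(z_0)$ and $\frac12\mathcal Q(z_0)$ the sets of $z$ with $\zeta\in Q$ and $\zeta\in\frac12Q$, respectively. On $\Phi(\Omega)$ the coordinate $T$ is bounded above by a constant. For $z\in\mathcal Q(z_0)$, the inclusion $K_2\subset\Phi(\Omega)$ and \eqref{eq:cone} give, within $\Omega$,
\begin{equation}\label{eq:cell}
\ell_z<0\ \text{ if }T\leq-1,\qquad\ell_z\geq-2\kappa\ \text{ if }T\geq-1,\qquad\kappa\leq D(z)\lesssim\kappa .
\end{equation}
They also show that the $Y$ projection of the cap $\Omega\cap\{\ell_z>0\}$ contains $B_2$ and is uniformly bounded. So the norm
\begin{equation*}
\|\xi\|_z:=D(z)^{-1}\sup\{|\xi\cdot\widetilde y|:x\in\Omega,\ \ell_z(x)>0\}
\end{equation*}
is equivalent to the Euclidean norm of the corresponding increment of $\zeta$, uniformly for $z\in\mathcal Q(z_0)$.

Choose centers $z_\nu\in S'$ successively, each outside the half cells of the earlier ones. Every half cell contains a Euclidean ball of radius $\gtrsim h_\Omega$ about its center. The process therefore stops, and the half cells cover $S'$. If several full cells contain a point $z$, then in the norm $\|\cdot\|_z$ their centers lie at distance $\lesssim1$ from $z$ and at mutual distances $\gtrsim1$. Thus the full cells have bounded overlap. They all lie in a fixed set $S_R$.

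\paragraph{The estimate on one cell.}
Let $\zeta\in Q$, and let $a=C_2h_\Omega/\kappa$. Choose $C_2$ so that the hyperplanes $T-\zeta\cdot\widetilde Y=\pm a$ are more than $h_\Omega$ apart in the original coordinates. By increasing $C_0$, we may make $a$ as small as we wish. The caps beyond these two hyperplanes are then nonempty, so a hyperplane of $\Theta$ separates them.

Because $K_2\subset\Phi(\Omega)$, that hyperplane meets the segment $|T-\zeta\cdot\widetilde Y|\leq a$ over every $Y\in B_2$. It therefore has the form $T=\zeta^*\cdot\widetilde Y$ with $|\zeta^*-\zeta|\leq a$. Hence every point of $Q$ is within distance $a$ of a zero of $u$. Tiling $\frac12Q$ by cubes of side comparable to $a/c_0$ and applying Lemma~\ref{lem:zeros} gives, in the variable $\zeta$,
\begin{equation*}
\|u\|_{\mL(\frac12Q)}\lesssim(h_\Omega/\kappa)^\gamma|u|_{\mH^\gamma(\frac12Q)} .
\end{equation*}

By \eqref{eq:u} and \eqref{eq:cell}, the function $u$ has on $Q$ the form required in Lemma~\ref{lem:tangent}, with
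\begin{equation*}
\Lambda\lesssim\kappa^{k-s}\int_{\Omega\cap\{T>-1\}}g^*dx\leq\inf_{z\in\mathcal Q(z_0)}u^*(z).
\end{equation*}
The quantity $\mD u$ computed in $\zeta$ is $\kappa^\gamma$ times the one computed in $z$. Combining the two lemmas and changing variables on both sides, we obtain
\begin{equation*}
\int_{\frac12\mathcal Q(z_0)}|u|^2dz\lesssim h_\Omega^{2\gamma}\int_{\mathcal Q(z_0)}\Big((\mD u)^2+(u^*)^2D^{-2\gamma}\Big)dz .
\end{equation*}
Sum over the cells. Bounded overlap, \eqref{eq:vertical} and \eqref{eq:hardy} prove \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

\begin{proof}
Let $\theta_0\in\mathcal A_U$ attain the maximum defining $h$. Choose orthonormal coordinates centered at a point of $U$ in which its hyperplane is $\{t=0\}$. For a small constant $c$ depending on $\operatorname{dist}(U,\partial\Omega)$, the map $\Phi(y,t)=(y/c,\,t/(ch))$ satisfies \eqref{eq:Phi} with $\delta=h$.

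The hyperplane $\Phi^{-1}(H_z)$ is $\{t=hz'\cdot y+chz_d\}$. Its spherical parameter is a Lipschitz function of $z$ with constant $\lesssim h$. For a small fixed $\varrho$, the set $Z$ therefore misses $B_\varrho$ and has at most $N_h$ points in every ball of radius $\varrho$. It follows that $\#(Z\cap B_L)\lesssim N_hL^d$ for $L\geq1$. By \eqref{eq:pigeon}, $Z$ is $N$-gapped for some $N\lesssim N_h$. Proposition~\ref{prop:hole} gives the first inequality in \eqref{eq:local}, and $N_h\lesssim(1+h/\underline h)^d$ gives the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp} and Corollary~\ref{cor:hole}}

We use a special case of Nazarov's uncertainty principle \cite{Naz}. There is an absolute constant $C$ such that, if $F\in\mL(\RR)$ has spectrum in an interval of length $l$, then
\begin{equation}\label{eq:nazarov}
\int_\RR|F(a)|^2da\leq Ce^{ClR}\int_{|a|\geq R}|F(a)|^2da,\qquad R>0 .
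\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\lambda=M/\varepsilon$ and $P=e^{C_3M}$, with $C_3$ to be chosen. For $\xi\neq0$, let $\vartheta(\xi)\in[0,\frac\pi2]$ be the angle between $\xi$ and the line $\RR e_d$. Let $\mathcal A$ be the set of parameters whose hyperplanes meet a fixed closed ball containing $\overline\Omega$ in its interior. All parameter distances below are measured by $\rho_\pm$.

Start with a maximal $(\lambda P)^{-1}$-separated subset of
\begin{equation*}
\{(w,b)\in\mathcal A:\varepsilon\leq\vartheta(w)\leq2P\varepsilon\}.
\end{equation*}
Then add, for as long as possible, points of $\{(w,b)\in\mathcal A:\vartheta(w)\geq\varepsilon\}$ at distance at least $\lambda^{-1}$ from all earlier points. The resulting configuration satisfies
\begin{equation*}
\underline h\geq(\lambda P)^{-1},\qquad
n\lesssim\lambda^d+\min\{1,P\varepsilon\}^{d-1}(\lambda P)^d\leq\lambda^d\big(1+\varepsilon P^{d+1}\big).
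\end{equation*}
We have $h\leq h(\overline\Omega)\lesssim\varepsilon$, and $h_\Omega\lesssim\varepsilon$ by \eqref{eq:compare}. Every hyperplane of $\Theta$ is tilted by at least $\varepsilon$. A horizontal hyperplane through a point of $U$, and a horizontal slab about it, therefore show that $h\gtrsim\varepsilon$ and $h_\Omega\gtrsim\varepsilon$. Theorem~\ref{thm:local} now gives $E_{r,s}\gtrsim\lambda^{-(r-s)}$.

For the upper bound, let $g$ be an annihilator and put $d\mu=|\widehat g|^2\langle\xi\rangle^{-2\beta}d\xi$. By \eqref{eq:duality}, it suffices to show that $\mu(\RR^d)\lesssim\lambda^{-2\gamma}$. Lemma~\ref{lem:tangent} and \eqref{eq:vertical} bound the $\mH^\gamma$ norm of $u$ on every fixed cube. Apply Lemma~\ref{lem:zeros} on cubes with sides of order $\lambda^{-1}$ and $(\lambda P)^{-1}$, and then use \eqref{eq:plancherel}, for each choice of the vertical coordinate. For large $M_0$, these cubes are much smaller than $\varepsilon$. We obtain
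\begin{equation}\label{eq:good}
\mu\{\vartheta\geq2\varepsilon\}\lesssim\lambda^{-2\gamma},\qquad
\mu\{2\varepsilon\leq\vartheta\leq P\varepsilon\}\lesssim(\lambda P)^{-2\gamma}.
\end{equation}
Also $\mu\{|\xi_d|>\lambda\}\lesssim\lambda^{-2\gamma}$, since $\|g\|_{\mH^{-s}}\lesssim1$. It remains to treat
\begin{equation*}
\mathcal B:=\{\vartheta<2\varepsilon,\ |\xi_d|\leq\lambda\}.
\end{equation*}

Fix $\xi''=(\xi_2,\dots,\xi_d)$ such that the line $\RR\times\{\xi''\}$ meets $\mathcal B$, and set $R=1+3\varepsilon|\xi_d|\leq4M$. On this line, $|\xi_1|\geq R$ implies $\vartheta(\xi)\geq2\varepsilon$. Fix a Schwartz function $\phi$ with compact spectrum and $|\phi|\geq1$ on $[-1,1]$. The function $\xi_1\mapsto\widehat g(\xi)\phi(\xi_1/R)$ has spectrum in a fixed interval. For $|\xi_1|\geq R$,
\begin{equation*}
\langle\xi''\rangle^{-2\beta}|\phi(\xi_1/R)|^2\lesssim R^{2\beta+2}\xi_1^{-2}\langle\xi\rangle^{-2\beta}.
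\end{equation*}
Thus \eqref{eq:nazarov} gives, with $C_4$ independent of $P$,
\begin{equation}\label{eq:extrapolate}
\int_{|\xi_1|\leq R}|\widehat g|^2\langle\xi\rangle^{-2\beta}d\xi_1
\lesssim\int_{|\xi_1|\geq R}\frac{e^{C_4R}}{\xi_1^2}\,|\widehat g|^2\langle\xi\rangle^{-2\beta}d\xi_1 .
\end{equation}

Take $C_3=2C_4$, so that the factor $e^{C_4R}/\xi_1^2$ is at most $P^2$. Where $\vartheta(\xi)>P\varepsilon$, this factor is bounded by a constant. Indeed, if $\varepsilon|\xi_d|\leq1$, then $R\leq4$. Otherwise $|\xi_1|\geq(P-3)\varepsilon|\xi_d|\geq P/2$. Integrating \eqref{eq:extrapolate} in $\xi''$ and using \eqref{eq:good}, we conclude that
\begin{equation*}
\mu(\mathcal B)\lesssim P^2(\lambda P)^{-2\gamma}+\lambda^{-2\gamma}\lesssim\lambda^{-2\gamma},
\end{equation*}
because $\gamma\geq1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hole}]
The lower bound follows from Theorem~\ref{thm:main} and the classical width estimate: every space of dimension $O(n)$ has worst-case error $\gtrsim n^{-(r-s)/d}$ \cite{Pin}.

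For the upper bound we may assume that $n$ is large. Apply Theorem~\ref{thm:sharp} with
\begin{equation*}
M=\frac{\log n}{2dC_1},\qquad\varepsilon=C_5\max\{\eta,\ Mn^{-1/d}\}.
\end{equation*}
The number of neurons is $\lesssim C_5^{-d}n+Mn^{1-\frac1{2d}}$. If $C_5$ is large, this is at most $n$, and $h_\Omega\geq\eta$. The error $(\varepsilon/M)^{r-s}$ has the required order.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}

\begin{proof}
After a similarity transformation, assume that $K_8\subset\Omega$. Define
\begin{equation*}
S:=B_1\cup\bigcup_{L}\bigcup_{y}\big\{z\in B_L:Lz\cdot\widetilde y\in(0,L^{-2d})+\ZZ\big\},
\end{equation*}
where $L\geq2$ is dyadic, $y\in L^{-1}\ZZ^{d-1}$ and $|y|\leq2$. Every set disjoint from $S$ is $2$-gapped and misses $B_1$. Integrating first in $z_d$ gives
\begin{equation*}
|S|\lesssim1+\sum_LL^{d-1}L^dL^{-2d}<\infty .
\end{equation*}

Put $p=(\log n)/(8n)$, and define $\delta\leq1$ by $\delta^d|S|=p|B_1|$. For $a\in B_1$, the map $\Phi_a(y,t)=(y,\ell_a(x)/\delta)$ satisfies \eqref{eq:Phi} and sends $H_z$ to $H_{(z-a)/\delta}$. Call $a$ \emph{free} if no hyperplane $H_z$ of $\Theta$ has $z\in S_a:=a+\delta S$. If some $a$ is free, Proposition~\ref{prop:hole} gives $E_{r,s}\gtrsim\delta^{r-s}$, which is the desired bound. We find a free point by the second moment method.

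Let $\nu$ be the measure, of mass at most one, that the sampling distribution induces on the parameters $z$ of nonvertical hyperplanes. Each $z$ belongs to $S_a$ for at most a fraction $p$ of the points $a\in B_1$. By Fubini's theorem and Markov's inequality, the set
\begin{equation*}
A:=\{a\in B_1:\nu(S_a)\leq2p\}
\end{equation*}
has measure at least $|B_1|/2$. The mean of $\nu(S_a\cap S_{a'})$ over $A\times A$ is therefore at most $4p^2$.

Let $X$ be the mean over $a\in A$ of $\mathbf 1_{\{a\text{ is free}\}}(1-\nu(S_a))^{-n}$. Then $\mathbb EX=1$. The second moment $\mathbb EX^2$ is the mean over $A\times A$ of
\begin{equation*}
\left(\frac{1-\nu(S_a\cup S_{a'})}{(1-\nu(S_a))(1-\nu(S_{a'}))}\right)^n
\leq\big(1+2\nu(S_a\cap S_{a'})\big)^n\leq1+2n\,e^{4np}\,\nu(S_a\cap S_{a'}).
\end{equation*}
Hence $\operatorname{Var}X\leq8np^2e^{4np}\leq n^{-1/2}\log^2n$. By Chebyshev's inequality, $X>0$ with the stated probability.

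For the uniform measure, cover $\SS^d$ by $O(n)$ caps of radius $C(\log n/n)^{1/d}$. If $C$ is large, a union bound shows that all of them contain a sample with probability at least $1-n^{-1}$. Apply \eqref{eq:compare} and Theorem~\ref{thm:main} on a ball containing $\Omega$, and restrict to $\Omega$.
\end{proof}

\end{document}
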